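\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\newtheorem{obs}{Observation}
\newtheorem{alg}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\title{The exact local orders of the modified Jacobi-Davidson method\\ for non-normal matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent The modified Jacobi-Davidson method expands a search subspace by a least squares correction. Without the subspace it has order five for symmetric matrices, but in general it is only linear. We determine what the subspace gains at a simple eigenvalue when the corrections are computed exactly. For almost every $n\times n$ matrix and almost every direction of an initial error of size $\ep\to0$, the error after $k\le n-2$ steps is asymptotic to a positive multiple of $\ep^{a_k}$, with explicit integers $a_k$. Under Rayleigh-Ritz extraction their growth rate is $1.8392\ldots$ for real data and $1.7548\ldots$ for complex data. Under minimal residual extraction it is $2.2055\ldots$ over both fields, against $2$ for the Jacobi-Davidson method. For this extraction, a bound $(M\ep)^{a_k}$ holds at every simple eigenvalue, from every sufficiently close start and for all $k$, even if only three vectors are kept. For Rayleigh-Ritz extraction we prove the corresponding bound when the Ritz pairs are quasi-optimal and the first step moves the Ritz value by a fixed fraction of its error. Without the last condition the method can stagnate arbitrarily near the eigenvector.\\

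\noindent\textbf{keywords:} Jacobi-Davidson method, Least squares correction, Order of convergence, Non-normal matrices

\section{Introduction}
The Jacobi-Davidson (JD) method \cite{SV} enlarges its search subspace by the solution of a correction equation, which may be inconsistent \cite{WP}. Ravibabu \cite{R} replaced this equation by a least squares problem and obtained the modified Jacobi-Davidson (MJD) method. His analysis concerns the simplified method, which keeps no subspace, and gives order five for symmetric matrices. His experiments keep the subspace and include a nonsymmetric matrix. For such matrices the simplified method is in general only linear, as is Parlett's alternating Rayleigh quotient iteration \cite{P}. We ask which order the subspace restores.

The answer depends on the extraction. With Rayleigh-Ritz extraction the generic order is below two. It is lower for complex data than for real data, because the normal equations contain both the shift and its conjugate. If the extraction also follows the least squares principle, the generic order exceeds two. The shifts then line up along a ray, and the difference between the two fields disappears.

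Hochstenbach and Sleijpen \cite{HS} introduced a subspace version of Parlett's iteration, along with cubically convergent two-sided methods. O'Leary and Stewart \cite{OS} obtained quadratic convergence from exact left and right singular vectors of the shifted matrix. The closest order results concern subspace methods for eigenvalue optimization. Superlinear convergence is proved in \cite{KV,KMMM}. For one real parameter, Kressner, Lu and Vandereycken \cite{KLV} obtain order at least $1+\sqrt2$, and about $2.26$ with three vectors. These analyses assume that an eigenvalue or singular value problem for the full matrix is solved at each step. An MJD step solves one linear least squares problem, and its result still depends on the previous vector. This dependence is what limits the order, and it lets us prove lower bounds that match the upper bounds at every step.

Section 2 fixes the methods and the notation. Section 3 proves the error bounds, and Section 4 shows that their exponents are generically attained. Section 5 treats short recurrences and restarting. Section 6 contains concluding remarks.

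\section{Modified Jacobi-Davidson method and two extractions}
Let $\F$ be $\R$ or $\CC$. Let $\lambda\in\F$ be a simple eigenvalue of $A\in\F^{n\times n}$, with unit eigenvector $x$. All methods below commute with shifts and with unitary changes of basis. We therefore assume throughout that $\lambda=0$ and that, on $\F x\oplus x^\perp$,
\[
A=\begin{bmatrix}0&c^*\\0&C\end{bmatrix},\qquad C\text{ non-singular}.
\]
The left eigenvector is $x-C^{-*}c$, so the condition number $\kappa$ of $\lambda$ satisfies $\kappa^2=1+\|C^{-*}c\|^2$.

\begin{alg}[MJD]\label{alg}
Start with a vector $u_0$, its Rayleigh quotient $\theta_0$, and $V_0=\spn\{u_0\}$. For $k=0,1,\ldots$:

\noindent Step 1: Find $t\perp u_k$ minimizing $\|(A-\theta_kI)(u_k+t)\|$, and put $w_k=u_k+t$.

\noindent Step 2: Put $V_{k+1}=V_k+\spn\{w_k\}$.

\noindent Step 3: Extract an approximate eigenpair $(\theta_{k+1},u_{k+1})$ from $V_{k+1}$.
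\end{alg}

We consider two rules in Step 3. \emph{Rayleigh-Ritz extraction} (RR) takes the Ritz pair whose value is nearest to $\lambda$. \emph{Minimal residual extraction} (MR) minimizes $\|(A-\theta I)u\|/\|u\|$ over nonzero $u\in V_{k+1}$ and $\theta\in\F$ with $|\theta-\lambda|\le R:=1/(2\|C^{-1}\|)$. In both rules $\lambda$ serves only to select the wanted local solution. MR is the refined extraction of Jia \cite{J} with the shift also free. It amounts to a small rectangular pencil problem of the kind studied in \cite{BEGM}.

We scale $u_k=x+d_k$ with $d_k\perp x$, and write
\[
e_k=\|d_k\|=\tan\angle(u_k,x),\qquad \tau(V)=\min\{\|y\|:y\perp x,\ x+y\in V\}.
\]
By definition,
\begin{equation}\label{tau}
\alpha x+y\in V,\ y\perp x\quad\Longrightarrow\quad |\alpha|\,\tau(V)\le\|y\|.
\end{equation}
The exponents $a_k$ are given by $a_0=a_1=1$, by $a_k=0$ for $k<0$, and for $k\ge1$ by the following recurrences.
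\begin{center}
\begin{tabular}{|l|l|l|c|}\hline
Case & $a_{k+1}$ & $a_0,a_1,\ldots$ & $\lim a_k^{1/k}$\\\hline
RR, $\F=\R$ & $a_k+a_{k-1}+a_{k-2}$ & $1,1,2,4,7,13,24$ & $1.8392\ldots$\\\hline
RR, $\F=\CC$ & $a_k+a_{k-1}+a_{k-3}$ & $1,1,2,3,6,10,18$ & $1.7548\ldots$\\\hline
MR, $\F=\R$ or $\CC$ & $2a_k+a_{k-2}$ & $1,1,2,5,11,24,53$ & $2.2055\ldots$\\\hline
\end{tabular}
\end{center}
A subspace of $\F^n$ can grow only finitely often, so the word ``order'' needs a definition. We use it for the last column, in the following sense. The bound $e_k\le(Me_0)^{a_k}$ holds with $M$ independent of $k$ and $n$ (Theorems~\ref{thmRR} and \ref{thmMR}), and no exponent $a_k$ can be increased (Theorem~\ref{thmsharp}).

\section{Convergence of the modified method}
In this section the implied constants, and the meaning of ``small'', depend only on $\|A\|$, on $\|C^{-1}\|$, and on the constant $K$ when it occurs. We first describe the two phases of one iteration.

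\begin{lemma}\label{expand}
Let $\theta$ and $d\perp x$ be small. Step 1 applied to $(\theta,x+d)$ gives a multiple of $x+\theta g(\theta,d)$, where
\begin{equation}\label{g}
g(\theta,d)=\frac{h}{1+c^*h},\qquad h=\big((C-\theta I)^*(C-\theta I)\big)^{-1}(c+\bar\theta d).
\end{equation}
Moreover,
\begin{equation}\label{taylor}
g(\theta,d)=f+L(\theta)+Q(\theta)+\bar\theta Nd+O(|\theta|^3+|\theta|^2\|d\|).
\end{equation}
Here $f=\kappa^{-2}(C^*C)^{-1}c$, the vectors $L$ and $Q$ are homogeneous polynomials in $\theta,\bar\theta$ of degrees one and two, and $N$ is a matrix.
\end{lemma}
\begin{proof}
For $\theta=0$ the minimum is zero and is attained only at a multiple of $x$. Otherwise $B=A-\theta I$ is non-singular, and the normal equations say that $B^*Bw$ is parallel to $x+d$. For $w=(1+c^*h)x+\theta h$ we have
\[
Bw=\theta\big(-x+(C-\theta I)h\big),\qquad B^*Bw=|\theta|^2(x+d).
\]
This proves (\ref{g}). Taylor expansion in $\theta$, $\bar\theta$ and $\bar\theta d$ gives (\ref{taylor}).
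\end{proof}

We shall use the identities
\begin{equation}\label{cf}
c^*f=\kappa^2\|Cf\|^2=1-\kappa^{-2}.
\end{equation}
For the simplified method $u_{k+1}=w_k$, the lemma gives $\theta_{k+1}=(1-\kappa^{-2})\theta_k+O(|\theta_k|^2)$. This is the linear factor known for the alternating iteration \cite{P}. If $\kappa=1$, then $c=0$, $\theta_k=O(e_k^2)$ and $e_{k+1}=O(|\theta_k|^2e_k)$, which is the order five of \cite{R}.

\begin{lemma}\label{extract}
Let $\tau=\tau(V)$ be small and let $Z=V\cap x^\perp$.

\noindent (a) Suppose that the compression $C_Z$ of $C$ to $Z$ satisfies $\|C_Z^{-1}\|\le K$. Then the RR pair $(\theta,x+d)$ from $V$ satisfies $\|d\|+|\theta|=O(\tau)$ and $(C-\theta I)d\perp Z$. The other Ritz values are bounded away from zero.

\noindent (b) Every MR pair $(\theta,x+d)$ from $V$ satisfies $\|d\|+|\theta|=O(\tau)$ and
\begin{equation}\label{stat}
z^*C^*Cd=O(\|z\|\,\|d\|^2)\qquad(z\in Z).
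\end{equation}
In both cases $\theta$ is the Rayleigh quotient of $x+d$, so that $\theta=c^*d+O(\|d\|^2)$.
\end{lemma}
\begin{proof}
Let $y$ attain $\tau(V)$. Then $x+y\perp Z$ and $\|A(x+y)\|\le\|A\|\tau$.

Part (a) is standard; see \cite{JS}. On $\F(x+y)\oplus Z$, the projected matrix has first column $O(\tau)$ and trailing block $C_Z$. The estimates follow by perturbing the simple eigenvalue zero of the matrix in which that column is replaced by zero. The orthogonality is the Galerkin condition on $Z$.

In (b), put $u=x+d$ and $B=A-\theta I$. Comparison with $(0,x+y)$ shows that the minimum $\varrho$ is $O(\tau)$. The component of $Bu$ in $x^\perp$ has norm at least $R\|u\|\sin\angle(u,x)$. Hence the scaling of $u$ is possible, and $\|d\|=O(\tau)$. The component $c^*d-\theta$ along $x$ then gives $\theta=O(\tau)$. So $|\theta|<R$, and $\theta$ is the Rayleigh quotient. It follows that $Bu=Cd+O(\|d\|^2)$ and $\varrho=O(\|d\|)$. Stationarity in $u$ gives $(Bz)^*Bu=\varrho^2z^*u$, which is (\ref{stat}).
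\end{proof}

Write $g_k=g(\theta_k,d_k)$ and $\hat w_k=\theta_k^{-1}x+g_k$, a multiple of $w_k$. If $\theta_k=0$, then $x\in V_{k+1}$; the method stops, and we set all later errors to zero. Thus we may divide by $\theta_0,\ldots,\theta_k$ when estimating step $k+1$. For $k\ge1$ put
\[
\beta_k=\re(\theta_k/\theta_{k-1}),\qquad \xi_k=\theta_k-\beta_k\theta_{k-1},\qquad \chi_k=|\xi_k|+|\theta_k|e_{k-1},
\]
and put $\beta_0=0$, $\chi_0=e_0$. The number $|\xi_k|$ is the distance from $\theta_k$ to the line $\R\theta_{k-1}$. Consider the hypotheses
\begin{equation}\label{hyp}
e_k+|\theta_k|\le K\tau(V_k)\ \text{ for all }k,\qquad |\theta_1-\theta_0|\ge|\theta_0|/K.
\end{equation}
We call the first one quasi-optimality. By Lemma~\ref{extract}(a) it holds locally for RR whenever $\lambda$ is outside the field of values of $C$. The next lemma is an interpolation argument of the type used for the secant method and for Muller's method \cite{M}.

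\begin{lemma}\label{interp}
Assume (\ref{hyp}) and let $e_0$ be small. Then $e_1+|\theta_1|=O(|\theta_0|)$, and for $k\ge1$,
\begin{align}
e_{k+1}+|\theta_{k+1}|&=O(|\theta_k\theta_{k-1}|),\qquad |\theta_{k+1}|\le|\theta_k|/2,\label{two}\\
g_k-\beta_kg_{k-1}&=(1-\beta_k)f+O(\chi_k).\label{comb}
\end{align}
If also $|1-\beta_1|\ge1/K$, then
\begin{equation}\label{three}
e_{k+1}=O(|\theta_k|\chi_{k-1})\qquad(k\ge1).
\end{equation}
\end{lemma}
\begin{proof}
As long as $e_k$ and $\theta_k$ are small, $\hat w_k\in V_{k+1}$ gives $e_{k+1}+|\theta_{k+1}|=O(|\theta_k|)$. In particular $g_k-g_{k-1}=O(|\theta_{k-1}|)$. Applying (\ref{tau}) to $\hat w_k-\hat w_{k-1}$, we get
\[
|1-\theta_k/\theta_{k-1}|\,\tau(V_{k+1})=O(|\theta_k\theta_{k-1}|).
\]
The first factor is at least $1/K$ for $k=1$, and inductively at least $1/2$ afterwards. This proves (\ref{two}), and shows that all $e_k$ and $\theta_k$ are $O(e_0)$.

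Since $|\theta_j|\le Ke_j$, Equation (\ref{taylor}) gives $g_j=f+L(\theta_j)+O(|\theta_j|e_j)$. The map $L$ is $\R$-linear, $|\beta_k\theta_{k-1}|\le|\theta_k|$, and $e_k=O(e_{k-1})$. Hence (\ref{comb}) holds.

For $k=1$, (\ref{three}) follows from (\ref{two}). For $k\ge2$ consider
\begin{equation}\label{threevec}
(1-\beta_{k-1})\hat w_k-\hat w_{k-1}+\beta_{k-1}\hat w_{k-2}\in V_{k+1}.
\end{equation}
We have $\theta_k=O(|\theta_{k-1}\theta_{k-2}|)$. So the coefficient of $x$ is $(1-\beta_{k-1}+O(e_0))/\theta_k$, and by (\ref{comb}) the component in $x^\perp$ is $O(|\theta_k|+\chi_{k-1})=O(\chi_{k-1})$. Now use (\ref{tau}).
\end{proof}

\begin{theorem}\label{thmRR}
Let Algorithm~\ref{alg} be run with RR, or with any other extraction, and assume (\ref{hyp}). Let $a_k$ be the RR exponents for $\F$. There is a constant $M$, depending only on $\|A\|$, $\|C^{-1}\|$ and $K$, such that $Me_0<1$ implies $e_k\le(Me_0)^{a_k}$ for all $k$.
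\end{theorem}
\begin{proof}
If $\F=\R$, then $\xi_k=0$ and $\beta_1=\theta_1/\theta_0$. Lemma~\ref{interp} gives $e_1=O(e_0)$, $e_2=O(e_0^2)$, and $e_{k+1}\le De_ke_{k-1}e_{k-2}$ for $k\ge2$, with a constant $D\ge1$. By induction $De_k\le(Me_0)^{a_k}$ for a suitable $M$.

If $\F=\CC$, interpolation at the latest shifts may be ill-conditioned, since they may be nearly collinear. We estimate a volume instead. Let $\Delta_k$ be the distance from $g_k$ to $\spn\{g_0,\ldots,g_{k-1}\}$. We claim that
\begin{equation}\label{dist}
e_{k+1}=O(e_k\Delta_k).
\end{equation}
For $k=0$, apply (\ref{tau}) to $\hat w_0$. For $k\ge1$, let $v=\sum_{j<k}\mu_jg_j$ be the orthogonal projection of $g_k-g_{k-1}$ onto that span, so that $v=O(e_0)$. Write $\sum\mu_j\hat w_j=\alpha x+v\in V_k$. By (\ref{hyp}) and (\ref{tau}), $|\alpha\theta_k|\le K\|v\|$. In the vector $\hat w_k-\hat w_{k-1}-\alpha x-v$, the coefficient of $x$ is therefore $(1-\theta_k/\theta_{k-1}+O(e_0))/\theta_k$, and the component in $x^\perp$ has norm $\Delta_k$. This proves (\ref{dist}).

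Now $\Delta_0\cdots\Delta_k=\|g_0\wedge\cdots\wedge g_k\|$. Split each $g_j$ into the three parts $f$, $L(\theta_j)=O(e_j)$ and $O(e_j^2)$, and expand the exterior product into $3^{k+1}$ terms. A nonzero term contains $f$ at most once. It contains at most two factors $L(\theta_j)$, since these lie in $\spn\{L(1),L(i)\}$. By Hadamard's inequality and (\ref{dist}), there is a constant $D\ge1$ with
\[
e_{k+1}\le D^{k+1}e_0\max_\nu\prod_{j=0}^ke_j^{\nu_j}.
\]
Here $\nu_j\in\{0,1,2\}$, the value $0$ occurs at most once, and the value $1$ at most twice. For such $\nu$ we have $\sum\nu_j\ge k$. As the $a_j$ are non-decreasing,
\[
\sum_{j=0}^k\nu_ja_j\ge a_{k-1}+a_{k-2}+2\sum_{j\le k-3}a_j=a_{k+1}-1,
\]
where the equality follows by summing $a_{j+1}-a_j=a_{j-1}+a_{j-3}$. Let $\delta=D^2e_0<1$. If $e_j\le\delta^{a_j}/D$ for $j\le k$, then $e_{k+1}\le De_0\delta^{a_{k+1}-1}=\delta^{a_{k+1}}/D$. The theorem follows by induction.
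\end{proof}

The second hypothesis in (\ref{hyp}) cannot be omitted, even when $C$ is positive definite.

\begin{example}\label{stag}
Let
\[
A=\begin{bmatrix}0&2&10\\0&1&0\\0&0&5\end{bmatrix},\qquad u_0=x+\ep p,\qquad r_0=(A-\theta_0I)u_0.
\]
Here $\kappa^2=9$ and $f=(2/9,\,2/45)^t$. Since $r_0\perp u_0$,
\[
(x+\theta_0g_0)^tr_0=\ep^2\big((c^tp)f-p\big)^tCp+O(\ep^3).
\]
The coefficient of $\ep^2$ equals $-5/9$ at $p=(1,0)^t$ and $1/3$ at $p=(2,1)^t$. So for every small $\ep$ there is a $p$ on the segment between these points with $r_0\perp V_1$. Then RR returns $(\theta_0,u_0)$, and the iteration never moves. The Ritz value is simple, whereas stagnation of JD requires a defective Ritz value \cite{WP}.
\end{example}

MR has no such difficulty. Its additional speed comes from the following relation between consecutive shifts.

\begin{lemma}\label{ray}
Let Algorithm~\ref{alg} be run with MR, and let $e_0$ be small. Then (\ref{hyp}) and $|1-\beta_1|\ge1/K$ hold with $K$ depending only on $\|A\|$ and $\|C^{-1}\|$. Further, for $k\ge0$,
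\begin{equation}\label{shift}
\theta_{k+1}=(1+\beta_k)\kappa^2\,\frac{\|Cd_{k+1}\|^2}{\bar\theta_k}+O(e_{k+1}\chi_k).
\end{equation}
\end{lemma}
\begin{proof}
Quasi-optimality follows from Lemma~\ref{extract}(b). Write $d=d_{k+1}$ and $e=e_{k+1}$. Suppose that $j\le k$ and $e=O(|\theta_j|)$. Then $z=\theta_jg_j-d$ lies in $V_{k+1}\cap x^\perp$ and is $O(|\theta_j|)$. By (\ref{stat}) and the definition of $f$,
\begin{equation}\label{rel}
g_j^*C^*Cd=\frac{\|Cd\|^2}{\bar\theta_j}+O(e^2),\qquad f^*C^*Cd=\kappa^{-2}\theta_{k+1}+O(e^2).
\end{equation}
Take first $j=k=0$. As $g_0=f+O(|\theta_0|)$, we obtain
\[
\theta_1=\kappa^2\|Cd_1\|^2/\bar\theta_0+O(e_1|\theta_0|),\qquad \|Cd_1\|\le\big(\|Cf\|+O(e_0)\big)|\theta_0|.
\]
This proves (\ref{shift}) for $k=0$. By (\ref{cf}) it also gives $|\theta_1|\le(1-\kappa^{-2}+O(e_0))|\theta_0|$. The first assertion follows, so Lemma~\ref{interp} applies.

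For $k\ge1$, use (\ref{rel}) with $j=k$ and $j=k-1$. With (\ref{comb}) we get
\[
(1-\beta_k)\kappa^{-2}\theta_{k+1}=\|Cd\|^2\Big(\frac1{\bar\theta_k}-\frac{\beta_k}{\bar\theta_{k-1}}\Big)+O(e\chi_k+e^2).
\]
The bracket differs from $(1-\beta_k^2)/\bar\theta_k$ by at most $|\xi_k|/|\theta_{k-1}|^2$. By (\ref{two}), $e$ is both $O(\chi_k)$ and $O(|\theta_{k-1}|^2)$. So all error terms are $O(e\chi_k)$, and division by $1-\beta_k$ gives (\ref{shift}).
\end{proof}

\begin{theorem}\label{thmMR}
Let Algorithm~\ref{alg} be run with MR, over $\R$ or $\CC$. Let $a_k$ be the MR exponents, $s_k=\sum_{j\le k}a_j$ and $b_k=a_k+s_{k-2}$. There is a constant $M$, depending only on $\|A\|$ and $\|C^{-1}\|$, such that $\delta:=Me_0<1$ implies
\[
e_k\le\delta^{a_k},\qquad|\theta_k|\le\delta^{b_k},\qquad\chi_k\le\delta^{s_k}\qquad\text{for all }k\ge0.
\]
\end{theorem}
\begin{proof}
The main term of (\ref{shift}) lies on the line $\R\theta_k$, so $\xi_{k+1}=O(e_{k+1}\chi_k)$. Together with (\ref{three}) and (\ref{shift}), this gives a constant $D\ge1$ such that, for $k\ge1$,
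\begin{align*}
e_{k+1}&\le D|\theta_k|\chi_{k-1},\\
|\theta_{k+1}|&\le De_{k+1}\max\{\chi_{k-1},\chi_k\},\\
\chi_{k+1}&\le D\max\{e_{k+1}\chi_k,\ |\theta_{k+1}|e_k\}.
\end{align*}
Summing the recurrence gives $a_{k+1}=s_k+s_{k-2}$. Therefore
\begin{equation}\label{abs}
a_{k+1}=b_k+s_{k-1},\qquad b_{k+1}=a_{k+1}+s_{k-1},\qquad s_{k+1}=a_{k+1}+s_k=b_{k+1}+a_k.
\end{equation}
The quantities $e_1,\theta_0,\theta_1,\chi_0$ are $O(e_0)$, and $\chi_1=O(e_0^2)$. For large $M$ we thus have $De_k\le\delta^{a_k}$, $D|\theta_k|\le\delta^{b_k}$ and $D\chi_k\le\delta^{s_k}$ for $k=0,1$. By (\ref{abs}), the three inequalities above carry these bounds to all $k$.
\end{proof}

\section{Sharpness of the exponents}
In this section $u_0=x+\ep p_0$ with $p_0\perp x$ and $\ep\downarrow0$. We call $(C,c,p_0)$ the \emph{data}, and constants may depend on the data and on $k$. Polynomial and rational functions of the data are taken in their real and imaginary parts.

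For RR put $G=C$ and $b_k=a_k$. For MR put $G=C^*C$ and take $b_k$ from Theorem~\ref{thmMR}. Put $m=4$ for complex RR and $m=3$ otherwise. The two lemmas below concern real RR, complex RR and real MR. Complex MR is reduced to real MR in the proof of Theorem~\ref{thmsharp}.

The sequences $a_k$ and $b_k$ start with $1,1$ and then increase strictly. The recurrences and (\ref{abs}) give
\begin{equation}\label{expo}
a_k=b_{k-1}+b_{k-2}+a_{k-m},\qquad b_{k-1}\ge b_{k-2}+a_{k-m}\qquad(k\ge m),
\end{equation}
with strict inequality for $k>m$. We shall construct vectors $y_k\perp x$ with $x+y_k\in V_k$, and obtain expansions
\begin{equation}\label{lead}
y_k=\ep^{a_k}(v_k+o(1)),\qquad d_k=\ep^{a_k}(p_k+o(1)),\qquad\theta_k=\ep^{b_k}(\eta_k+o(1)).
\end{equation}
Put $Y_0=\{0\}$, $Y_1=\spn\{v_0-v_1\}$, and $Y_k=\spn\{v_0,\ldots,v_{k-1}\}$ for $k\ge2$. All data with non-singular $C$ are called $(-1)$-regular. Data are \emph{$k$-regular} if they are $(k-1)$-regular and the following hold.
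\begin{itemize}
\item[(R1)] The vectors $v_0,\ldots,v_k$ are independent, and the compression of $G$ to $Y_k$ is non-singular.
\item[(R2)] $\eta_k\ne0$. If $k=1$, then $\eta_1\ne\eta_0$. If $m=4$ and $k\ge1$, then $\eta_k/\eta_{k-1}\notin\R$.
\item[(R3)] The vectors $C^{-*}c,v_1,\ldots,v_k$ are independent.
\end{itemize}
The first lemma shows that this recursive definition makes sense.

\begin{lemma}\label{leading}
For $(k-1)$-regular data there is a vector $y_k$ as in (\ref{lead}). If (R1) also holds, then $d_k$ and $\theta_k$ satisfy (\ref{lead}). The coefficients $v_k,p_k,\eta_k$ are rational functions of the data, whose denominators do not vanish under the respective conditions.
\end{lemma}
\begin{proof}
Take $y_0=d_0$ and $y_1=\theta_0g_0$. For $2\le k<m$ take $x+y_k$ parallel to $\hat w_{k-1}-\hat w_{k-2}$. Then
\begin{equation}\label{first}
v_0=p_0,\quad v_1=\eta_0f,\quad v_2=\frac{\eta_0\eta_1}{\eta_0-\eta_1}L(\eta_1-\eta_0),\quad\text{and, if }m=4,\quad v_3=-\eta_2L(\eta_1).
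\end{equation}
For $k\ge m$ take $x+y_k$ parallel to
\begin{equation}\label{bary}
\hat w_{k-1}-\sum_{i=2}^m\gamma_i\hat w_{k-i},\qquad\text{where }\gamma_i\in\R,\quad\sum\gamma_i=1,\quad\sum\gamma_i\theta_{k-i}=0.
\end{equation}
These weights satisfy $\gamma_i=\ep^{b_{k-2}-b_{k-i}}(\hat\gamma_i+o(1))$ with $\hat\gamma_m\ne0$. Indeed, for $m=3$ we have $\gamma_3=\theta_{k-2}/(\theta_{k-2}-\theta_{k-3})$. For $m=4$ the scaled equations tend to $\hat\gamma_2=1$ and $\hat\gamma_3\eta_{k-3}+\hat\gamma_4\eta_{k-4}=-\eta_{k-2}$. By (R2) this real system is non-singular and $\hat\gamma_4\ne0$.

By (\ref{taylor}), for $j<k$,
\[
g_j-f-L(\theta_j)=\ep^{a_j+b_j}(q_j+o(1)),\qquad q_j=\bar\eta_jNp_j+\iota_jQ(\eta_j),
\]
where $\iota_j=1$ if $b_j=a_j$ and $\iota_j=0$ otherwise. In (\ref{bary}) the coefficient of $x$ is $(1+o(1))/\theta_{k-1}$. The terms $f$ cancel, and so do the terms $L(\theta_{k-i})$ with $i\ge2$. What remains of the $i$th summand has exponent $b_{k-2}+a_{k-i}$, and $g_{k-1}-f$ has exponent $b_{k-1}$. So (\ref{expo}) gives the expansion of $y_k$, with
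\begin{equation}\label{later}
v_k=-\eta_{k-1}\hat\gamma_mq_{k-m}\quad(k>m),\qquad v_m\in-\eta_{m-1}\hat\gamma_mq_0+\spn\{q_1,L(\eta_{m-1})\}.
\end{equation}

Assume (R1). Then $x+y_0,\ldots,x+y_k$ is a basis of $V_k$ for small $\ep$. Hence the vectors $\ep^{-a_j}(y_j-y_k)$, $j<k$, form a basis of $V_k\cap x^\perp$, and they tend to a basis of $Y_k$. By Lemma~\ref{extract}, $\ep^{-a_k}d_k$ is bounded, and each of its limit points $p_k$ satisfies
\begin{equation}\label{gal}
p_k\in v_k+Y_k,\qquad Gp_k\perp Y_k.
\end{equation}
By (R1) this determines $p_k$, and $p_k\ne0$. If $b_k=a_k$, then $\eta_k=c^*p_k$. For MR and $k\ge1$ we use (\ref{shift}). Its main term has exponent $2a_k-b_{k-1}=b_k$, and its error is $O(\ep^{s_k})=o(\ep^{b_k})$ by Theorem~\ref{thmMR}. Thus
\begin{equation}\label{etaMR}
\eta_k=\big(1+\lim_{\ep\to0}\beta_{k-1}\big)\kappa^2\|Cp_k\|^2/\bar\eta_{k-1}.
\end{equation}
The limit is $\eta_1/\eta_0>0$ for $k=2$, and zero otherwise. So for MR, $\eta_k$ is a positive multiple of $\eta_{k-1}$. All these formulas are rational, with denominators as stated.
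\end{proof}

For regular data, $p_0,\ldots,p_k$ and $v_0,\ldots,v_k$ have the same span. This follows from (\ref{gal}); for $k=1$ we also use $p_1\ne p_0$, which holds since $\eta_1\ne\eta_0$.

\begin{lemma}\label{exist}
For every $k\ge1$ there are $k$-regular data with $C$ of order $k+1$.
\end{lemma}
\begin{proof}
For $k=1$ take $C=\operatorname{diag}(1,\rho)$, $c=(1,0)^t$ and $p_0=(1,1)^t$, with $\rho=1$ if $m=3$ and $\rho=i$ if $m=4$. Then $\eta_0=1$, $v_1=(1/2,0)^t$ and $\eta_1=2\rho/(1+4\rho)$. All conditions hold except (R3) for $k=1$. That condition says that $C^{-*}c$ is not an eigenvector of $C$, and a small perturbation achieves it.

Let $k\ge2$, and take $(k-1)$-regular data with $C$ of order $k$. We border them to
\[
\begin{bmatrix}C&0\\0&1/\sigma\end{bmatrix},\qquad\begin{bmatrix}c\\\omega\end{bmatrix},\qquad\begin{bmatrix}p_0\\\omega\zeta\end{bmatrix},\qquad\sigma,\zeta\in\F,\quad\sigma\ne0,\quad\omega\in\R.
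\]
At $\omega=0$ all coefficients are the old ones, with a zero appended to each vector. Hence the bordered data are $(k-1)$-regular for small $\omega$. Changing the sign of $\omega$ is a reflection of the last coordinate. So the scalars and the first $k$ coordinates of each coefficient vector $v$ change by $O(\omega^2)$, and the last coordinate is $\omega\dot v+O(\omega^3)$. Scalars in formulas for $\dot v$ are evaluated at $\omega=0$, and do not depend on $\sigma$ or $\zeta$.

The last coordinate of $h$ in (\ref{g}) is $|\sigma|^2|1-\theta\sigma|^{-2}(\omega+\bar\theta d_{\rm last})$, and
\[
|1-z|^{-2}=1+2\re z+H(z)+O(|z|^3),\qquad H(z)=z^2+|z|^2+\bar z^2.
\]
After division by the scalar $1+c^*h$ we find
\begin{equation}\label{dots}
\begin{gathered}
\dot v_0=\zeta,\qquad\kappa^2\dot f=|\sigma|^2,\qquad\kappa^2\dot L(\eta)=|\sigma|^2\big(2\re(\eta\sigma)+\text{const}\big),\\
\kappa^2\dot q_j\in|\sigma|^2\big(\bar\eta_j\dot p_j+\iota_jH(\eta_j\sigma)+\spn\{1,\sigma,\bar\sigma\}\big).
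\end{gathered}
\end{equation}
Each $\dot p_j$ is a combination of $\dot v_0,\ldots,\dot v_j$ with constant coefficients, the last one nonzero. By induction, each $\dot v_j$ is a polynomial in $\sigma,\bar\sigma,\zeta$. It is affine in $\zeta$, and the coefficient of $\zeta$ is a polynomial in $|\sigma|^2$. For $j\ge1$, $\dot v_j$ is divisible by $|\sigma|^2$.

\medskip\noindent\textbf{Step 1:} \emph{The polynomials $\dot v_0,\ldots,\dot v_k$ are independent over $\F$.}

For the indices below $m$ this follows from (\ref{first}), (\ref{dots}) and (R2). Suppose that the first dependence occurs at an index $j\ge m$. Setting $\sigma=0$ shows that $\dot v_0$ does not occur in it. We divide it by $|\sigma|^2$ and use (\ref{later}) to obtain
\begin{equation}\label{dep}
\sum_{i<j}\mu_i\big(\bar\eta_i\dot p_i+\iota_iH(\eta_i\sigma)\big)\in\spn\{1,\sigma,\bar\sigma\},
\end{equation}
where the $\mu_i$ are not all zero. So $\sum\mu_i\bar\eta_i\dot p_i$ is free of $\zeta$ and has degree at most two. It is also a constant multiple of $\zeta$ plus a polynomial divisible by $|\sigma|^2$. Hence it equals $\Lambda\dot f$ for a constant $\Lambda$.

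Now $f\in\spn\{p_0,p_1\}$, and $\dot p_0,\ldots,\dot p_{j-1}$ are independent. Therefore $\mu_i=0$ for $i\ge2$, and
\[
\mu_0\bar\eta_0p_0+\mu_1\bar\eta_1p_1=\Lambda f\qquad\text{at }\omega=0.
\]
Applying $c^*$ gives $\mu_0|\eta_0|^2+\mu_1|\eta_1|^2=\Lambda(1-\kappa^{-2})$. Since $\iota_0=\iota_1=1$, the coefficient of $|\sigma|^2$ in (\ref{dep}) is
\[
\Lambda\big(\kappa^{-2}+\nu(1-\kappa^{-2})\big),
\]
with $\nu=3$ over $\R$ and $\nu=1$ over $\CC$. It must vanish. Thus $\Lambda=0$, and then $\mu_0=\mu_1=0$, a contradiction.

\medskip\noindent\textbf{Step 2:} \emph{Conditions (R1) and (R3).}

At $\omega=0$ write $v_k=\sum_{j<k}\alpha_jv_j$ and $C^{-*}c=\sum_{j<k}\alpha'_jv_j$. Let $\mathbf e$ be the last coordinate vector. For the bordered data,
\[
v_k-\sum\alpha_jv_j=\omega\Phi\,\mathbf e+O(\omega^2),\qquad C^{-*}c-\sum\alpha'_jv_j=\omega\Psi\,\mathbf e+O(\omega^2),
\]
where $\Phi=\dot v_k-\sum\alpha_j\dot v_j$ and $\Psi=\bar\sigma-\sum\alpha_j'\dot v_j$. By Step 1, $\Phi$ is a nonzero polynomial. So is $\Psi$, since no $\dot v_j$ contains the monomial $\bar\sigma$.

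If $\Phi(\sigma,\zeta)\ne0$, then $v_0,\ldots,v_k$ are independent for small $\omega\ne0$. The compression to $Y_k$ tends to the old matrix $G$. Hence (R1) holds. The same argument, with the old basis $C^{-*}c,v_1,\ldots,v_{k-1}$ and the independent polynomials $\bar\sigma,\dot v_1,\ldots,\dot v_k$, gives (R3) outside the zero set of another nonzero polynomial.

\medskip\noindent\textbf{Step 3:} \emph{Condition (R2).}

For MR it follows from (\ref{etaMR}). For RR, $p_k$ is the projection of $v_k-\sum\alpha_jv_j$ along $Y_k$ onto $\{p:Cp\perp Y_k\}$. At $\omega=0$ this projection fixes $\mathbf e$. So $p_k=\omega\Phi\,\mathbf e+O(\omega^2)$, and by (\ref{gal}),
\[
\eta_k=c^*p_k=\Big(C^{-*}c-\sum\alpha'_jv_j\Big)^*Cp_k=\omega^2\,\bar\Psi\Phi/\sigma+O(\omega^3).
\]
This settles the real case. In the complex case it remains to show that $\bar\eta_{k-1}\bar\sigma\bar\Psi\Phi$ is not real for all $\sigma,\zeta$. Suppose that it is. Write $\Phi=\Phi_0\zeta+\Phi_1$ and $\Psi=\Psi_0\zeta+\Psi_1$, where $\Phi_0,\Psi_0$ are polynomials in $|\sigma|^2$. Condition (R3) for $k-1$ gives $\Psi_0(0)=-\alpha'_0\ne0$. The coefficient $\bar\eta_{k-1}\bar\sigma\bar\Psi_0\Phi_0$ of $|\zeta|^2$ is real for all $\sigma$, and rotating $\sigma$ forces $\Phi_0=0$. The expression is then affine in $\bar\zeta$ and always real, so $\bar\Psi_0\Phi_1=0$. This gives $\Phi=0$, a contradiction.

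We finish by choosing $(\sigma,\zeta)$ outside the zero sets of these finitely many nonzero polynomials, and then $\omega\ne0$ small.
\end{proof}

\begin{theorem}\label{thmsharp}
Fix $n\ge3$, the field $\F$, and the extraction RR or MR. For all data outside the zero set of a nonzero polynomial, Algorithm~\ref{alg} started at $x+\ep p_0$ satisfies
\[
0<\lim_{\ep\downarrow0}\frac{e_k}{\ep^{a_k}}<\infty,\qquad0<\lim_{\ep\downarrow0}\frac{|\theta_k|}{\ep^{b_k}}<\infty\qquad(0\le k\le n-2).
\]
\end{theorem}
\begin{proof}
Exclude complex MR at first. Each of the conditions (R1)--(R3) says that a real rational function is nonzero; for independence we use the Gram determinant. By Lemma~\ref{leading}, the $(n-2)$-regular data are therefore the complement of the zero set of a polynomial. By Lemma~\ref{exist} this polynomial is nonzero. For regular data the assertion is (\ref{lead}).

For complex MR we keep $y_0,y_1,y_2$ and the conditions (R1)--(R3). For $k\ge3$ we take $x+y_k$ parallel to (\ref{threevec}), with $k-1$ in place of $k$. For real shifts this is the vector (\ref{bary}). We claim that for $k$-regular data, $y_k,d_k,\theta_k$ satisfy (\ref{lead}) and are real analytic in $\ep$ at zero. We also claim that their Taylor coefficients are rational in the data, with denominators that do not vanish on such data.

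Assume this for the indices below $k$. The vector $y_k$ is formed from earlier quantities and their conjugates by rational operations, and each divisor has a nonzero leading coefficient by (R2). The proof of Lemma~\ref{interp} and Theorem~\ref{thmMR} give $y_k=O(\ep^{a_k})$. So $y_k$ has the stated form, and $v_k$ is its coefficient of $\ep^{a_k}$. Under (R1) write $d_k=y_k+W(\ep)z$, where $W(\ep)$ has the columns $\ep^{-a_j}(y_j-y_k)$, $j<k$. By Lemma~\ref{extract}(b), $z$ is a small critical point of the squared residual norm of the normalized vector, taken with its Rayleigh quotient. At $\ep=0$ this function is $\|CW(0)z\|^2+O(\|z\|^3)$, whose Hessian at zero is positive definite. By the implicit function theorem the small critical point is unique and analytic in $\ep$. Its Taylor coefficients are found by solving linear systems with that Hessian, so they are rational. Finally, $\theta_k$ is the Rayleigh quotient of $x+d_k$, and (\ref{gal}) and (\ref{etaMR}) follow as before. This proves the claim.

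Thus the regular data are again the complement of the zero set of a polynomial. For real data, uniqueness and conjugation show that the iterates are real, so they are those of real MR. Hence the real data of Lemma~\ref{exist} are regular, and the polynomial is nonzero.
\end{proof}

For comparison we record the corresponding statement for JD, whose quadratic convergence is well known \cite{SV}.

\begin{obs}\label{JD}
For JD with exact corrections and either extraction, the conclusion of Theorem~\ref{thmsharp} holds with $a_k=b_k=2^k$.
\end{obs}
\begin{proof}
JD expands by $(A-\theta_kI)^{-1}u_k$, which is parallel to $x+y_{k+1}$ with $y_{k+1}=-\theta_kC^{-1}d_k+O(e_k^3)$. So $v_{k+1}=-\eta_kC^{-1}p_k$. Equation (\ref{gal}) holds with $Y_k$ the Krylov space of dimension $k$ generated by $C^{-1}$ and $p_0$, and $\eta_k=c^*p_k$. For generic $(C,p_0)$ these spaces have full dimension and the compressions are non-singular. To see this, take $C$ diagonal with distinct positive entries and $p_0=(1,\ldots,1)^t$. The lines $\F p_k$ do not depend on $c$, so all $\eta_k$ are nonzero for generic $c$.
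\end{proof}

\section{With restarting}
Suppose that Algorithm~\ref{alg} with MR is restarted from $u_k$ after every $k$ steps. By Theorem~\ref{thmMR}, one cycle takes a small error $e$ to at most $(Me)^{a_k}$. By Theorem~\ref{thmsharp} this exponent cannot be improved when $n\ge k+2$. Subspaces of dimensions $3$, $4$ and $5$ thus give the orders $2$, $5$ and $11$ per cycle. It is better to keep the latest three vectors, as was done for the Crawford number in \cite{KLV}.

\begin{theorem}\label{thmthree}
For $k\ge2$, replace Step 2 of Algorithm~\ref{alg} by $V_{k+1}=\spn\{w_{k-2},w_{k-1},w_k\}$. Then Theorem~\ref{thmMR} remains true over both fields, and Theorem~\ref{thmRR} remains true over $\R$. In particular, with MR this method converges from every start sufficiently close to a simple eigenvector. Its R-order is at least $2.2055\ldots$, and its residual norms do not increase.
\end{theorem}
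\begin{proof}
At step $k+1$, the proofs of Lemmas~\ref{interp} and \ref{ray} use only the vectors $w_k,w_{k-1},w_{k-2}$. The smallness needed in Lemma~\ref{extract} follows inductively from $\tau(V_{k+1})\le|\theta_k|\,\|g_k\|$ and (\ref{two}). The two cited bounds were deduced from these lemmas alone.

The last assertion follows as in \cite[Theorem 3.1]{R}. The vector $w_k=u_k+t$ satisfies $\|(A-\theta_kI)w_k\|\le\|(A-\theta_kI)u_k\|$ and $\|w_k\|\ge\|u_k\|$, and the pair $(\theta_k,w_k)$ competes in the next minimization.
\end{proof}

Together with Theorem~\ref{thmsharp}, this shows that for generic data the whole subspace gives no larger exponent than three vectors, both for MR and for real RR.

\section{Conclusion and future work}
For generic non-normal matrices, subspace expansion turns the linear convergence of the least squares correction into superlinear convergence, with exponents that can be written down exactly. Rayleigh-Ritz extraction leaves the order below that of JD, and it permits stagnation arbitrarily near the solution. Minimal residual extraction removes this local stagnation and raises the order above that of JD.

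These results assume exact arithmetic and exact corrections, and we have made no numerical comparison. The MR exponent first exceeds $2^k$ at $k=8$, and an MJD step involves solves with both $A-\theta I$ and its adjoint. So the higher order does not by itself imply a shorter running time. The exact exponents for harmonic extraction, and for the regularized correction equation mentioned in \cite{R}, remain to be found. It would also be useful to know how accurately the least squares problems must be solved to retain the order $2.2055\ldots$.

\begin{thebibliography}{99}
\bibitem{BEGM} G. Boutry, M. Elad, G. H. Golub and P. Milanfar, The generalized eigenvalue problem for nonsquare pencils using a minimal perturbation approach, SIAM J. Matrix Anal. Appl. 27 (2005), 582--601.
\bibitem{HS} M. E. Hochstenbach and G. L. G. Sleijpen, Two-sided and alternating Jacobi-Davidson, Linear Algebra Appl. 358 (2003), 145--172.
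\bibitem{J} Z. Jia, Refined iterative algorithms based on Arnoldi's process for large unsymmetric eigenproblems, Linear Algebra Appl. 259 (1997), 1--23.
\bibitem{JS} Z. Jia and G. W. Stewart, An analysis of the Rayleigh-Ritz method for approximating eigenspaces, Math. Comp. 70 (2001), 637--647.
\bibitem{KMMM} F. Kangal, K. Meerbergen, E. Mengi and W. Michiels, A subspace method for large-scale eigenvalue optimization, SIAM J. Matrix Anal. Appl. 39 (2018), 48--82.
\bibitem{KLV} D. Kressner, D. Lu and B. Vandereycken, Subspace acceleration for the Crawford number and related eigenvalue optimization problems, SIAM J. Matrix Anal. Appl. 39 (2018), 961--982.
\bibitem{KV} D. Kressner and B. Vandereycken, Subspace methods for computing the pseudospectral abscissa and the stability radius, SIAM J. Matrix Anal. Appl. 35 (2014), 292--313.
\bibitem{M} D. E. Muller, A method for solving algebraic equations using an automatic computer, Math. Tables Aids Comput. 10 (1956), 208--215.
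\bibitem{OS} D. P. O'Leary and G. W. Stewart, On the convergence of a new Rayleigh quotient method with applications to large eigenproblems, Electron. Trans. Numer. Anal. 7 (1998), 182--189.
\bibitem{P} B. N. Parlett, The Rayleigh quotient iteration and some generalizations for nonnormal matrices, Math. Comp. 28 (1974), 679--693.
\bibitem{R} M. Ravibabu, A modification of the Jacobi-Davidson method, arXiv:1902.02285 (2019).
\bibitem{SV} G. L. G. Sleijpen and H. A. van der Vorst, A Jacobi-Davidson iteration method for linear eigenvalue problems, SIAM J. Matrix Anal. Appl. 17 (1996), 401--425.
\bibitem{WP} G. Wu and H.-K. Pang, On the correction equation of the Jacobi-Davidson method, arXiv:1510.01073 (2015).
\end{thebibliography}
\end{document}
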